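# Deconvolution without Identifiability in Nested Simulation Problems with Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of a conditional expectation X can be estimated by deconvolving n scenario averages, each formed from m inner-level replicates. Yang, Kent, Apley, Staum, and Ruppert proved that their quadratic programming (QP) estimator is consistent, assuming that the law of the averages determines the law of X. We remove this assumption and prove a rate. We use their normal error model, with variance h(X)/m, where h is known, Lipschitz, and bounded between positive constants. Its shape is arbitrary. If h′ is Lipschitz, E|X| ≤ 1, and m ≤ n^{1/4}, the suitably tuned QP estimator has expected bounded Lipschitz error O((m log n)^{−1/2} + 1/m). For every such h that is not quasi-convex, this is the minimax order, jointly in n and m, among estimators that use only the averages. If h is merely Lipschitz, the upper bound holds with log(em)/m in place of 1/m, and a tent-shaped h shows that the logarithm is necessary. For fixed m, the estimator is consistent for all distributions on the line if and only if h is quasi-convex.

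**Additional Key Words and Phrases:** Heteroscedastic deconvolution, quadratic programming, partial identification, minimax rate, heat equation

## 1 INTRODUCTION

A two-level simulation is needed when the random quantity under study is itself an expectation. The future value of a portfolio is a typical case. The outer level generates a market scenario, and the value X in that scenario is the mean of a discounted payoff that can only be sampled. The analyst wants the cumulative distribution function (cdf) $F_X$. With $n$ scenarios and $m$ inner-level replicates in each, the simulation delivers averages $\bar Y_1,\dots,\bar Y_n$, whose empirical distribution is blurred on the scale $m^{-1/2}$.

Yang, Kent, Apley, Staum, and Ruppert [19] proposed to undo the blur with the **quadratic programming (QP)** estimator of Reference [18]. They model $\bar Y$, given $X=x$, as normal with mean $x$ and variance $v(x)=h(x)/m$. Their main theorem (Theorem 1 there, stated in full as Theorem 3) says that, for a fixed and known error law, the estimated cdf converges almost surely to $F_X$. They verify its technical conditions for normal errors and densities with four square-integrable derivatives. One hypothesis is left unverified: no other distribution of $X$ may produce the same law of $\bar Y$. Rates are discussed only heuristically.

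Several special cases are understood. For constant variance, Reference [3] obtained the Wasserstein rate $(\log n)^{-1/2}$, and Reference [17] treated compact supports. Reference [8] proved rates for a continuous version of the QP estimator with errors independent of $X$. Reference [1] considered a variance proportional to the mean. For binomial replicates, References [13, 15] found errors of order $1/m$ and $(m\log n)^{-1/2}$. The first of these arises because $m$ coin flips determine only $m$ moments, a finite-dimensional structure that the normal model does not have. In the simulation literature, References [6, 12] control the bias by letting inner sample sizes grow, for a smooth density or a single probability.

The closest work on uniqueness concerns mixtures over both the mean and the variance. References [9, 11] use the heat equation to study when such mixtures fail to be identifiable, and Reference [11] also redistributes mass in ways that preserve the mixture. We use both ideas. Our Theorem 3 is a qualitative statement of the same kind and may overlap with that work. Our main contribution is quantitative.

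Specifically, we bound the error of the QP estimator in terms of $n$ and $m$, with no uniqueness hypothesis, no shape restriction on $h$, and no smoothness of $F_X$. We then show that uniqueness fails whenever $h$ rises and later falls. The resulting irreducible error has exact order $1/m$ if $h'$ is Lipschitz, and it can have order $(\log m)/m$ if $h$ has a corner.

Section 2 describes the model and the estimator and states the theorems. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 DECONVOLUTION FRAMEWORK FOR A GENERAL VARIANCE FUNCTION

### 2.1 The Model

Let $\phi_\tau$ be the $N(0,\tau)$ density, with $\phi_\tau=0$ for $\tau\le0$, and write $P_\tau w=\phi_\tau*w$ for $\tau>0$. For a finite signed measure $\mu$, define

$$\mathcal K\mu(y)=\int\phi_{v(x)}(y-x)\,d\mu(x),\qquad v=h/m.$$

We identify a measure with its cdf or density when convenient.

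**Assumption 1.** The averages $\bar Y_1,\dots,\bar Y_n$ are i.i.d. with density $f_{\bar Y}=\mathcal KF_X$. The function $h:\mathbb R\to[h_0,h_1]$ is known and $L$-Lipschitz, with $0<h_0\le h_1<\infty$.

This assumption is in force throughout. Call $h$ *regular* if it is differentiable and $h'$ is Lipschitz. Put $\ell_m=1$ if $h$ is regular, and $\ell_m=\log(em)$ otherwise. Say that $h$ has a *peak* if

$$h(x_2)>\max\{h(x_1),h(x_3)\}\quad\text{for some }x_1<x_2<x_3.$$

Thus $h$ has no peak exactly when it is quasi-convex, that is, when all its sublevel sets are intervals.

Let $\|\mu\|$ be the total variation norm, and let $\|\mu\|_{BL}$ be the supremum of $|\int\psi\,d\mu|$ over 1-Lipschitz $\psi$ with $|\psi|\le1$. The distance $d(F_1,F_2)=\|F_1-F_2\|_{BL}$ metrizes weak convergence. Let $\mathcal F$ be the class of distributions with $\mathrm E|X|\le1$. Positive constants $c,C$ may change from line to line. They may depend on $h$, but not on $n$, $m$, or $F_X$.

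### 2.2 The QP Deconvolution Estimator

As in Appendix D of Reference [19], the grid is deterministic. Let $T=\lceil\sqrt n\rceil$ and $\delta=1/T$. Divide $[-2T,2T)$ into bins of width $\delta$ with centers $z_j$. Let $\hat f_{\bar Y}$ be the histogram with heights equal to the bin counts divided by $n\delta$, and zero off the grid.

A probability density $f$ is *admissible* if it is constant on bins and vanishes outside $[-T,T)$. For such $f$, let $\mathcal C_nf$ equal $\delta\sum_jf(z_j)\phi_{v(z_j)}(z_i-z_j)$ on bin $i$ and zero off the grid. Let $D_2f(x)=\{f(x+\delta)-2f(x)+f(x-\delta)\}/\delta^2$. The QP estimator $\hat f_X$ is any measurable minimizer over admissible $f$ of

$$\|\hat f_{\bar Y}-\mathcal C_nf\|_2^2+\lambda_n\|D_2f\|_2^2,\qquad\lambda_n\ge0. \tag{1}$$

Up to a factor $\delta$, this is the program in Equation (15) of Reference [19], with a support constraint. Its cdf is $\hat F_X$.

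### 2.3 Consistency and Rate of Convergence

Define

$$r_{n,m}=\frac1{\sqrt{m\log n}}+\frac{\ell_m}{m}.$$

**Theorem 1.** *(a) Let $n\ge2$, $m\le n^{1/4}$, and $\lambda_n\le n^{-3}$. For every $F_X\in\mathcal F$,*

$$\mathrm E\,d(\hat F_X,F_X)\le Cr_{n,m}.$$

*If $F_X$ also has a density bounded by $B$, then $\mathrm E\sup_t|\hat F_X(t)-F_X(t)|\le C(1+B)r_{n,m}$.*

*(b) Let $m$ be fixed and $\lambda_n\to0$. For every distribution $F_X$, almost surely,*

$$\limsup_{n\to\infty}d(\hat F_X,F_X)\le C\ell_m/m.$$

To state the converse, define the identification error and the minimax risk by

$$\Delta_m=\sup\{d(F_1,F_2):F_1,F_2\in\mathcal F,\ \mathcal KF_1=\mathcal KF_2\},\qquad \mathcal R_{n,m}=\inf_{\tilde F}\sup_{F_X\in\mathcal F}\mathrm E\,d(\tilde F,F_X).$$

The infimum is over all estimators based on $\bar Y_1,\dots,\bar Y_n$.

**Theorem 2.** *(a) For $n\ge2$ and $m\le n$, $\mathcal R_{n,m}\ge c/(\log n+\sqrt{m\log n})$.*

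*(b) If $h$ has a peak, then $\Delta_m\ge c/m$ for all $m$.*

*(c) If $h$ is the tent $h(x)=\max(1,2-|x|)$, then $\Delta_m\ge c\log(em)/m$ for all $m$.*

*(d) If $h$ is regular and has a peak, or if $h$ is the tent, then $\Delta_m\asymp\ell_m/m$. Moreover, $\mathcal R_{n,m}\asymp r_{n,m}$ for $n\ge2$ and $m\le n^{1/4}$.*

**Theorem 3.** *Let $m$ be fixed and $\lambda_n\to0$. The following are equivalent:*

*(i) $h$ has no peak;*

*(ii) $\mathcal K$ is one-to-one on the probability distributions on $\mathbb R$;*

*(iii) for every distribution $F_X$ on $\mathbb R$, $d(\hat F_X,F_X)\to0$ almost surely.*

The three theorems are proved in Appendices A, B, and C.

#### 2.3.1 Remarks

The theorem of Reference [19] is formulated for an abstract error law. Ours concern the normal law, which is the case verified there. The lower bounds apply to estimators that see only the averages. They do not cover methods that use the individual replicates or vary $m$ across scenarios. The distributions constructed for Theorem 2(b) and (c) need not have densities or bounded support, but Section 3.3 shows that uniqueness can fail even when they have both.

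## 3 EXAMPLES AND DISCUSSION

### 3.1 Variance Increasing with the Loss

In portfolio applications, the inner-level variance often grows with the loss. A monotone $h$ satisfying Assumption 1 has no peak. By Theorem 3, the uniqueness hypothesis of Reference [19] then holds automatically.

### 3.2 A Smooth Peak and a Corner

For $h(x)=1+e^{-x^2}$, the minimax risk in the range $m\le n^{1/4}$ has order $(m\log n)^{-1/2}$ while $\log n\le m$, and order $1/m$ afterwards. For the tent, the floor is $\log(em)/m$. Both floors are well below the worst-case error of the uncorrected empirical distribution, which has order $m^{-1/2}$ already when $X$ is constant.

### 3.3 Two Smooth Densities with the Same Law of the Averages

Let $m=1$, and let $h$ be smooth, positive, and 1-periodic, with $h(x)=1+x$ on $[0,1/2]$. Following the series device of Reference [14], take a nonzero $k\in C_c^\infty(0,1/2)$ with $|k^{(j)}|\le C^{j+1}(j!)^{3/2}$, and put

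$$g(x)=e\,k(x-1)+e^{-1}k(x+1)-2\sum_{j\ge0}\frac{(1-2\,d/dx)^jk(x)}{(2j)!}.$$

The series converges uniformly with all its derivatives. The three terms have disjoint supports, so $g$ is a nonzero element of $C_c^\infty(\mathbb R)$.

Let $w=z+z^2/2$, so that $1+2w=(1+z)^2$. Integration by parts gives

$$\int e^{zx+h(x)z^2/2}g(x)\,dx=e^{z^2/2}\{e^{1+z}+e^{-1-z}-2\cosh(1+z)\}\int e^{wx}k(x)\,dx=0.$$

Hence $\mathcal Kg=0$. Let $f$ be a $C_c^\infty$ density that is positive on $[-1,3/2]$. For small $\varepsilon>0$, the densities $f$ and $f+\varepsilon g$ give the same $f_{\bar Y}$. Reference [2] is often cited for the identifiability of compactly supported normal mixtures. The example shows that compactness and smoothness alone do not suffice.

## 4 CONCLUSIONS

In the normal model with a known Lipschitz variance function bounded between positive constants, the QP estimator has a quantitative guarantee whether or not $F_X$ is identified. For every regular variance function with a peak, and for the tent, this guarantee has the best possible order when $m\le n^{1/4}$. We have not determined the minimax order for every other Lipschitz variance function, nor the effect of non-normal averages.

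## APPENDIX

## A PROOF OF THE UPPER BOUNDS

We use two lemmas, which are proved after the theorem. The first gives a nearly unbiased estimator of the indicator $1\{X>t\}$ from a single average.

**Lemma 1.** *There is $c_0\in(0,1]$, depending only on $h$, with the following property. For $1\le R\le c_0m/\ell_m$ and $t\in\mathbb R$, there is a function $w_t$ that equals $1_{(t,\infty)}$ outside $[t-2,t+2]$ and satisfies*

$$|w_t|\le Ce^{CR^2/m},\qquad |P_{v(x)}w_t(x)-1\{x>t\}|\le\frac{C}{1+R^2(x-t)^2}\quad\text{for all }x.$$

**Lemma 2.** *Let $\epsilon_n=\|\mathcal K\hat f_X-f_{\bar Y}\|_1$. In the setting of Theorem 1(a), $\mathrm E\epsilon_n\le Cn^{-1/6}$. In the setting of Theorem 1(b), $\epsilon_n\to0$ almost surely.*

**Proof of Theorem 1.** Let $F_1,F_2$ be distributions, $\mu=F_1-F_2$, and $\epsilon=\|\mathcal K\mu\|_1$. Let $R$ be as in Lemma 1 and $\Gamma(u)=C/(1+R^2u^2)$. Since $\int w_t\,\mathcal K\mu=\int P_{v(x)}w_t(x)\,d\mu(x)$,

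$$\Big|\mu(t,\infty)-\int_t^\infty\mathcal K\mu\Big|\le(\Gamma*|\mu|)(t)+Ce^{CR^2/m}\int_{t-2}^{t+2}|\mathcal K\mu|. \tag{2}$$

By integration by parts, the integral over $t$ of the left side bounds $\|\mu-\mathcal K\mu\|_{BL}$. Also $\|\mathcal K\mu\|_{BL}\le\epsilon$. Therefore

$$d(F_1,F_2)\le C/R+Ce^{CR^2/m}\epsilon. \tag{3}$$

Now suppose that $F_2$ has a density bounded by $B$, and let $S=\sup|F_1-F_2|$. We argue as in Esseen's smoothing lemma. Put $b=4\|\Gamma\|_1\le C/R$. Every interval of length $b$ has $|\mu|$-measure at most $2S+2Bb$. By (2), the average of $|F_1-F_2|$ over any such interval is at most $S/2+Bb/2+Ce^{CR^2/m}\epsilon$. The function $F_1(t)-F_2(t)+Bt$ is nondecreasing, so the supremum of these averages is at least $S-Bb$. Hence

$$\sup|F_1-F_2|\le CB/R+Ce^{CR^2/m}\epsilon. \tag{4}$$

For (a), apply (3) and (4) to $\hat F_X$ and $F_X$ with

$$R=\min\{c_1\sqrt{m\log n},\ c_0m/\ell_m\},$$

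where $c_1$ is small enough that $e^{CR^2/m}\le n^{1/48}$. Then $1/R\le Cr_{n,m}$. By Lemma 2, the last term has expectation at most $Cn^{-7/48}$, which is at most $C(m\log n)^{-1/2}$ because $m\le n^{1/4}$.

For (b), take $R=c_0m/\ell_m$ in (3). In both parts, the claim is trivial if $R<1$, since the losses are at most 2. □

**Proof of Lemma 1.** By translation, take $t=0$. The constants will depend only on $h_0$, $h_1$, and the Lipschitz constants, so they are uniform in $t$. They will not depend on $c_0$, which is chosen last. If $h$ is regular, put $\beta=v'(0)$ and $\gamma=2$. Otherwise put $\beta=0$ and $\gamma=1$.

*Step 1: a frequency cutoff.* Let $N=3+\lceil32(h_1+2L)R^2/m\rceil$ and

$$a_j=\frac1{8j^2}+\frac{j^{-1/\gamma}}{4\sum_{i\le N}i^{-1/\gamma}},\qquad1\le j\le N.$$

The $a_j$ decrease and sum to at most $1/2$, so $j\le1/a_j$. Let $\Theta$ be the convolution of $1_{[-3/2,3/2]}$ with the $N$ uniform densities on $[-a_j,a_j]$. This is the classical construction of Reference [7, Section 1.3]. The function $\Theta$ is even, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Placing one derivative on each of the first $i$ uniform factors gives

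$$\|\Theta^{(i)}\|_\infty\le a_j^{-i},\qquad 0\le i\le j\le N. \tag{5}$$

*Step 2: a solution of the heat equation.* Take $c_0$ small enough that $|\beta|R\le1/16$. For complex $|\eta|\le4$, define

$$\xi(\eta)=\frac{2R\eta}{1+\sqrt{1+2i\beta R\eta}}.$$

Then $\xi$ is holomorphic, $|\xi|\le8R$, and $\xi+i\beta\xi^2/2=R\eta$. With $D=\tau-v(0)-\beta x$, we therefore have

$$i\xi x-\{\tau-v(0)\}\xi^2/2=iR\eta x-D\xi^2/2.$$

Define

$$W(x,\tau)=\frac12+\frac1{2\pi i}\int_{-2}^2\big\{e^{iR\eta x-D\xi^2/2}-1\big\}\Theta(\eta)\frac{d\eta}\eta.$$

The operator $P_\tau$ multiplies $e^{i\xi x}$ by $e^{-\tau\xi^2/2}$, also for complex $\xi$. Hence $W(\cdot,\tau)=P_\tau W(\cdot,0)$.

Let $\check\Theta$ be the inverse Fourier transform of $\Theta$, and let $Q(\eta)=(e^{-D\xi^2/2}-1)/\eta$. Then

$$W(x,\tau)=\int_{-\infty}^{Rx}\check\Theta+\Lambda,\qquad\Lambda=\frac1{2\pi i}\int e^{iR\eta x}Q(\eta)\Theta(\eta)\,d\eta.$$

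By (5) with $j=3$, $|\check\Theta(u)|\le C(1+|u|)^{-3}$, and $\int\check\Theta=1$. So the first term is within $C/(1+R^2x^2)$ of $1\{x>0\}$.

The maximum principle gives $|Q|\le e^{32|D|R^2}$ for $|\eta|\le4$. In particular,

$$|\Lambda|\le e^{32|D|R^2},\qquad|W(y,0)|\le Ce^{C(1+|y|)R^2/m}. \tag{6}$$

*Step 3: decay of $\Lambda$.* We claim that

$$|W(x,\tau)-1\{x>0\}|\le C/(1+R^2x^2) \tag{7}$$

when $|x|\le1$ and $\tau=v(x)$, and also when $1/2\le|x|\le2$ and $\tau=0$.

In both cases, $|D|\le(h_1+2L)/m$ and $|D|\le C|x|^\gamma/m$. Put $j=2+\lceil32|D|R^2\rceil$, so that $j\le N$. Integrate by parts $j$ times. Cauchy's estimate gives $|Q^{(i)}|\le j^ie^{j-2}$ on $[-2,2]$ for $i\le j$. With (5) and Leibniz's rule,

$$|\Lambda|\le e^{j-2}\Big(\frac{j+1/a_j}{R|x|}\Big)^j\le e^{j-2}\Big(\frac2{a_jR|x|}\Big)^j.$$

Suppose that

$$a_jR|x|\ge2e^2. \tag{8}$$

Then $R|x|\ge1$, and $a_j\ge1/(8j^2)$ gives $|\Lambda|\le Cj^4e^{-j}(Rx)^{-2}$. This proves (7).

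If $j\le6$, either (8) holds or $R|x|\le C$. In the latter case, (7) follows from $|\Lambda|\le e^4$.

If $j>6$, then $j\le C|x|^\gamma R^2/m$ and $N\le CR^2/m\le Cm$. There are two cases:

- For $\gamma=1$, we have $a_j\ge1/\{4j(1+\log N)\}$, so $a_jR|x|\ge cm/(R\ell_m)\ge c/c_0$.
- For $\gamma=2$, we have $a_j\ge1/(8\sqrt{jN})$, so $a_jR|x|\ge cm/R\ge c/c_0$.

Thus (8) holds when $c_0$ is small, and the claim is proved.

*Step 4: truncation.* Let $w=W(\cdot,0)$ on $[-2,2]$ and $w=1_{(0,\infty)}$ elsewhere. The required bound on $|w|$ follows from (6). Recall that $R\le m$ and $R^2/m\le c_0^2m$.

Let $|x|\le1$. For $|y|>2$, we have $1+|y|\le3(y-x)^2$. By (6) and the normal tail bound, for small $c_0$,

$$|P_{v(x)}w(x)-W(x,v(x))|\le Ce^{-cm}\le C/(1+R^2).$$

Together with (7), this gives the required bound at $x$.

Let $|x|>1$. The function $w-1_{(0,\infty)}$ has modulus at most $Ce^{CR^2/m}$ on $[-1/2,1/2]$. By (7), its modulus is at most $C/R^2$ on the rest of $[-2,2]$, and it vanishes elsewhere. With $Z$ standard normal and $c_0$ small,

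$$|P_{v(x)}w(x)-1\{x>0\}|\le Ce^{CR^2/m-cmx^2}+\frac C{R^2}\Pr\big[|x+\sqrt{v(x)}Z|\le2\big]\le\frac C{R^2x^2}.$$

Finally, take the real part of $w$. □

**Proof of Lemma 2.** We may assume $m\le n$, so that $m\delta^2\le1$. The kernel $k(x,y)=\phi_{v(x)}(y-x)$ and its first partial derivatives are bounded, almost everywhere, by $Cme^{-cm(y-x)^2}$. This envelope has $L_2$ norm $Cm^{3/4}$ in $y$. Put $\pi_n=\Pr[|X|>T-1]$. Minkowski's inequality and the normal tail bound outside the grid give, for all admissible $f$,

$$\|\mathcal C_nf-\mathcal Kf\|_2\le Cm^{3/4}\delta,\qquad\|\mathrm E\hat f_{\bar Y}-f_{\bar Y}\|_2\le Cm^{3/4}(\delta+\pi_n).$$

The same envelope gives $\|k(x,\cdot)-k(x',\cdot)\|_2\le Cm^{3/4}\min(|x-x'|,1)$.

Let $\zeta_n=\|\hat f_{\bar Y}-\mathrm E\hat f_{\bar Y}\|_2$. Then $\mathrm E\zeta_n^2\le1/(n\delta)$. The bounded differences inequality gives $\Pr[\zeta_n>\mathrm E\zeta_n+u]\le e^{-n\delta u^2}$, so $\zeta_n\to0$ almost surely.

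We next construct a competitor in (1). Fix $b\in(0,1]$. Clip $X$ to $[-T+1,T-1]$ and add $bU$, where $U$ is independent and has a fixed $C^\infty$ density supported in $[-1,1]$. Average the resulting density over bins, and call the result $f_*$. It is admissible, and the bound on differences of $k$ gives

$$\|\mathcal Kf_*-f_{\bar Y}\|_2\le Cm^{3/4}(b+\delta+\pi_n).$$

Bin averaging commutes with $D_2$ and contracts $L_2$, and $\|D_2f\|_2\le\|f''\|_2$ for smooth $f$. Hence $\|D_2f_*\|_2\le Cb^{-5/2}$. Comparing (1) at $\hat f_X$ and at $f_*$ yields

$$\|\mathcal K\hat f_X-f_{\bar Y}\|_2\le C\big\{\zeta_n+m^{3/4}(b+\delta+\pi_n)+\lambda_n^{1/2}b^{-5/2}\big\}. \tag{9}$$

Both functions on the left are probability densities. So for all $u>0$,

$$\epsilon_n=2\int(f_{\bar Y}-\mathcal K\hat f_X)_+\le2\sqrt{2u}\,\|\mathcal K\hat f_X-f_{\bar Y}\|_2+2\Pr[|\bar Y|>u]. \tag{10}$$

In setting (a), $\pi_n\le Cn^{-1/2}$. With $b=n^{-1/2}$, the right side of (9) has mean at most $Cn^{-1/4}$. Taking $u=n^{1/6}$ in (10) gives the first claim.

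In setting (b), let $b\to0$ slowly enough that $\lambda_nb^{-5}\to0$. The right side of (9) then tends to zero almost surely. Let $n\to\infty$ and then $u\to\infty$ in (10). □

## B PROOF OF THE LOWER BOUNDS

### B.1 Tools

The first tool is a moment-matching construction, of the kind standard in mixture problems [17].

**Lemma 3.** *Let $I$ be a nondegenerate compact interval, and let $\tilde h$ be continuous and positive on $I$. For all $A\ge1$ and $m\ge1$, there is a function $g$ supported in $I$, with $|g|\le1$ and $\int g=0$, such that*

$$\|g\|_{BL}\ge\frac c{A+\sqrt{mA}},\qquad\Big\|\int\phi_{\tilde h(x)/m}(\cdot-x)g(x)\,dx\Big\|_2\le Cm^{1/4}e^{-A}.$$

*The constants depend only on $I$ and $\tilde h$.*

The second tool is the sweeping operation of parabolic potential theory [4]. Let

$$\mathcal L=-\partial_\tau-\tfrac12\partial_x^2,\qquad\Omega=\{(x,\tau):\tau\ge v(x)\}.$$

From $(x,\tau)\in\Omega$, run $(x+\mathsf B_s,\tau-s)$, where $\mathsf B$ is standard Brownian motion. Stop at the first time $\varsigma\in[0,\tau)$ at which this point lies on the graph of $v$. The *sweep* of a finite real or complex measure $\nu$ on $\Omega$ is the law of $x+\mathsf B_\varsigma$, integrated against $\nu$. Mass that starts on the graph does not move.

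**Lemma 4.** *Let $V$ be integrable, with compact support in $[-M,M]\times(0,M]$. Suppose that $\nu=\mathcal LV$, in the sense of distributions, is a finite measure carried by $\Omega$. Its sweep $\mu$ satisfies*

$$\mathcal K\mu=0,\qquad\int(1+|x|)\,d|\mu|\le(1+M+\sqrt M)\|\nu\|.$$

*If $\mu=0$, then $V=0$ almost everywhere outside $\Omega$.*

Both lemmas are proved in Appendix B.4. The third tool is a published result.

**Null controllability** ([5, 16], specialized). *Let $O\subset\mathbb R$ be the complement of a bounded interval. There is $C_O$ such that, for all $t_0>0$ and $u_0\in L_2(\mathbb R)$, some $q\in L_2(\mathbb R\times(0,t_0))$ vanishing for $x\notin O$ satisfies*

$$P_{t_0}u_0+\int_0^{t_0}P_sq(\cdot,s)\,ds=0,\qquad\|q\|_2\le C_Oe^{C_O/t_0}\|u_0\|_2.$$

We also record how a null measure gives a lower bound. Suppose that $\mu$ is real, $\mathcal K\mu=0$, and $\int(1+|x|)\,d|\mu|\le M'$. Then $\mu(\mathbb R)=0$. Adding the same atom at zero to $\mu_+/M'$ and $\mu_-/M'$ produces two members of $\mathcal F$ with the same image under $\mathcal K$. Hence

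$$\Delta_m\ge\|\mu\|_{BL}/M'. \tag{11}$$

For complex $\mu$, passing to the real or imaginary part costs a factor of 2.

### B.2 Proof of Theorem 2(a), (b), and (d)

**Part (a).** Apply Lemma 3 with $I=[0,1]$, $\tilde h=h$, and $A=3\log n$. Splitting the integral at $|y|=n$ gives

$$\|\mathcal Kg\|_1\le\sqrt{2n}\,\|\mathcal Kg\|_2+C/n\le C/n.$$

For a small constant $c$, the densities $1_I$ and $1_I+cg$ therefore give laws of $(\bar Y_1,\dots,\bar Y_n)$ at total variation distance at most $1/2$. Le Cam's two-point bound gives $\mathcal R_{n,m}\ge c\|g\|_{BL}/4$, which proves (a).

**Part (b).** Let $x_1<x_2<x_3$ define a peak. Choose levels $s_0,s_1$ with

$$\max\{h(x_1),h(x_3)\}<s_0<s_1<h(x_2),$$

and put $\tau_i=s_i/m$. Let $I\subset(x_1,x_3)$ be a compact interval around $x_2$ on which $h>s_1$. Choose $\chi\in C_c^\infty(\mathbb R)$, equal to 1 on $[x_1,x_3]$, such that $h<s_0$ on the closure $E$ of $\operatorname{supp}\chi\setminus[x_1,x_3]$. The sets $E$ and $I$ are a positive distance apart. None of these choices depends on $m$.

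Apply Lemma 3 with $\tilde h=h-s_1$ and $A=A_0m$. We obtain $g$ such that

$$u_0=\int\phi_{v(x)-\tau_1}(\cdot-x)g(x)\,dx\quad\text{satisfies}\quad\|u_0\|_2\le Cm^{1/4}e^{-A_0m}.$$

Apply null controllability with $O=\mathbb R\setminus[x_1,x_3]$ and $t_0=\tau_1-\tau_0$. Shift the time variable so that $q$ lives on $O\times(\tau_0,\tau_1)$. The control cost is at most $Ce^{Cm}$. Fixing $A_0$ large therefore gives

$$\|q\|_2\le Ce^{-m},\qquad\|g\|_{BL}\ge c/m.$$

Define

$$U(y,\sigma)=\int\phi_{v(x)-\sigma}(y-x)g(x)\,dx+\iint\phi_{\tau-\sigma}(y-x)q(x,\tau)\,dx\,d\tau.$$

This function vanishes for $\sigma\ge h_1/m$. By the choice of $q$, it also vanishes for $\sigma\le\tau_0$. Let $\nu_g$ be the measure $g(x)\,dx$ lifted to the graph of $v$. Then $\mathcal LU=\nu_g+q$, and so

$$\mathcal L(\chi U)=\nu_g+\tilde q,\qquad\tilde q=\chi q-\chi'\partial_xU-\tfrac12\chi''U.$$

The function $\tilde q$ is supported in $E\times[\tau_0,h_1/m]$, which is contained in $\Omega$.

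On this set, the first term of $U$ and its space derivative are at most $Ce^{-cm}$, since $E$ and $I$ are separated. By Young's inequality, the second term and its space derivative have $L_2$ norm at most $C\|q\|_2$ there. Thus $\|\tilde q\|_1\le Ce^{-cm}$.

Lemma 4, applied to $V=\chi U$, gives a measure $\mu$ with

$$\mathcal K\mu=0,\qquad\int(1+|x|)\,d|\mu|\le C,\qquad\|\mu-g\|\le Ce^{-cm}.$$

By (11), $\Delta_m\ge c/m$ for all large $m$.

For the finitely many remaining $m$, it suffices to show $\Delta_m>0$. If $u_0\equiv0$, then $\mathcal Kg=P_{\tau_1}u_0=0$, and (11) applies to $g$. Otherwise, the real-analytic function $u_0=U(\cdot,\tau_1)$ is nonzero at some $y\in I$. The point $(y,\tau_1)$ lies outside $\Omega$, and $V$ is continuous near it. Lemma 4 then gives $\mu\ne0$, and (11) applies again.

**Part (d).** Taking $\epsilon=0$ in (3) gives $\Delta_m\le C\ell_m/m$. Parts (b) and (c) give the reverse inequality. Also $\mathcal R_{n,m}\ge\Delta_m/2$. If $\log n\le m$, part (a) gives $\mathcal R_{n,m}\ge c(m\log n)^{-1/2}$. If $\log n>m$, that term is smaller than $1/m$. In either case $\mathcal R_{n,m}\ge cr_{n,m}$, and Theorem 1 supplies the upper bound. □

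### B.3 Proof of Theorem 2(c)

By part (b), we need only consider large $m$. Multiply lengths by $m$ and variances by $m^2$, which is compatible with sweeping. The variance function becomes $\max(m,2m-|x|)$. In the time variable $t=2m+1-\tau$,

$$\mathcal L=\partial_t-\tfrac12\partial_x^2,\qquad\Omega=\{t\le1+\min(|x|,m)\}.$$

We construct a solution of the heat equation in the cone $|x|\le t$ that has wavelength of order $\log m$ near the vertex and vanishes for $t\ge m$.

*Step 1: a contour.* For $\xi=\rho e^{i\theta}$ with $|\theta|<\pi/4$, let

$$p(\xi)=\frac m4\xi^2e^{-2\pi/\xi},\qquad\text{with argument }\ 2\theta+\frac{2\pi\sin\theta}\rho.$$

Let $\mathcal D$ be the region where $2|\theta|+2\pi|\sin\theta|/\rho\le\pi/2$. There, $\cos2\theta\ge(2/\pi)(\pi/2-2|\theta|)\ge4|\sin\theta|/\rho$. Consequently, on $\mathcal D$,

$$\operatorname{Re}\xi^2\ge4|\operatorname{Im}\xi|,\qquad0\le\operatorname{Re}p\le\frac m4\operatorname{Re}\xi^2,\qquad|e^{i\xi x-t\xi^2/2}|\le e^{-t\operatorname{Re}\xi^2/4}\ \text{ for }|x|\le t. \tag{12}$$

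The upper boundary of $\mathcal D$ is $\rho=2\pi\sin\theta/(\pi/2-2\theta)$, for $0<\theta<\pi/4$. Along it, both $\rho$ and $|p|$ increase from 0 to $\infty$. The lower boundary is its conjugate. So for each real $\omega\ne0$, there is a unique $\xi_\omega\in\partial\mathcal D$ with $p(\xi_\omega)=i\omega$.

The formula for $|p|$ gives $|\xi_\omega|^2\le C(1+|\omega|)$. It also gives $|\omega|\le me^{-\pi/|\xi_\omega|}$ when $|\xi_\omega|\le1$. Treating $|\theta|\le\pi/8$ and $|\theta|>\pi/8$ separately shows that $\operatorname{Re}\xi^2\ge c\min(\rho,\rho^2)$ on $\mathcal D$. Therefore

$$\frac{1+|\xi_\omega|}{\operatorname{Re}\xi_\omega^2}\le C(\log m)^2\big(1+|\log|\omega||\big)^2. \tag{13}$$

Let $\kappa>0$ solve $p(\kappa)=1$, so that $\kappa\sim2\pi/\log m$. Fix $\omega$ and let $m\to\infty$. Then $|\xi_\omega|\to0$, hence $\arg\xi_\omega\to0$, and the formula for $|p|$ gives $\xi_\omega/\kappa\to1$. Taking logarithms in $p(\xi_\omega)/p(\kappa)=i\omega$ gives

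$$2\log(\xi_\omega/\kappa)+2\pi\frac{\xi_\omega-\kappa}{\xi_\omega\kappa}=\log(i\omega),$$

with principal branches. It follows that

$$(\xi_\omega-\kappa)/\kappa^2\to\log(i\omega)/(2\pi). \tag{14}$$

*Step 2: the solution.* For $|x|\le t$, define

$$u(x,t)=\int_{\mathbb R}e^{i\xi_\omega x-t\xi_\omega^2/2}\frac{e^{i\omega}}{(1+i\omega)^3}\,d\omega.$$

The bounds above justify differentiation under the integral sign, so $\mathcal Lu=0$.

Up to a constant factor, $u$ is the integral of $e^{i\xi x-t\xi^2/2+p}(1+p)^{-3}p'$ along $\partial\mathcal D$. This integrand is holomorphic in $\mathcal D$, because $\operatorname{Re}p\ge0$. For $t\ge m$, (12) shows that it is bounded near 0 and is $O(|\xi|^{-5})$ at infinity. By Cauchy's theorem, $u(x,t)=0$ for $t\ge m$.

*Step 3: a null measure.* Fix a smooth $\chi_0$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put

$$V=\chi_0(t-x)\chi_0(t+x)\,u,\qquad q=\mathcal LV.$$

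Then $V$ has compact support. The function $q$ is supported in $\{|x|\le t\le\min(|x|+1,m)\}$, which is contained in $\Omega$. Each time slice of this set has length at most 2. By (12) and (13),

$$\|q\|_1\le C\int_0^\infty\sup_{|x|\le t}\big(|u|+|\partial_xu|\big)\,dt\le C(\log m)^2.$$

Let $\mu$ be the sweep of $q/(\log m)^2$. In the original coordinates, the support of $V$ lies in $[-3,3]\times(0,3]$. In those coordinates, Lemma 4 gives $\mathcal K\mu=0$ and $\int(1+|x|)\,d|\mu|\le C$.

*Step 4: a test function.* In the rescaled coordinates, let $\psi(x)=\kappa^{-1}e^{-i\kappa x}b(\kappa^2x)$, where $b\in C_c^\infty(\mathbb R)$ is fixed. Then $|\psi|\le C\log m$, $|\psi'|\le C$, and

$$\iint\psi q=-\frac12\iint\psi''V,\qquad\psi''(x)=-\kappa e^{-i\kappa x}\,(b+2i\kappa b'-\kappa^2b'')(\kappa^2x).$$

Substitute $x=y/\kappa^2$ and $t=s/\kappa^2$, and insert the integral defining $u$. By (12) and (13), the integrand in $(y,s,\omega)$, after a factor $\kappa^{-3}$ is removed, is dominated by the integrable function

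$$C\,1\{y\in\operatorname{supp}b,\ s>0\}\,\exp\big\{-cs/(1+|\log|\omega||)^2\big\}\,(1+|\omega|)^{-3}.$$

By (14) and dominated convergence,

$$\kappa^3\iint\psi q\to\int b(y)e^{-|y|/2}H(y)\,dy,\qquad H(y)=\int_{\mathbb R}(i\omega)^{iy/(2\pi)}\frac{e^{i\omega}}{(1+i\omega)^3}\,d\omega.$$

The function $H$ is continuous and $H(0)=\pi/e$. The limit is therefore nonzero for a nonzero $b\ge0$ supported near 0. For this $b$, we have $|\iint\psi q|\ge c(\log m)^3$.

It remains to bound the effect of sweeping. On the support of $q$, the variable $\tau$ exceeds the rescaled variance function by at most 1, and that function is 1-Lipschitz. So $\varsigma\le1+|\mathsf B_\varsigma|$. Since $\mathrm E\mathsf B_\varsigma^2=\mathrm E\varsigma$, it follows that $\mathrm E|\mathsf B_\varsigma|\le2$. Hence

$$\Big|\int\psi\,d\mu\Big|\ge c\log m-C.$$

In the original coordinates, the function $\psi(mx)/m$ is bounded by $C$ and is $C$-Lipschitz. Thus $\|\mu\|_{BL}\ge c(\log m)/m$ for large $m$, and (11) completes the proof. □

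### B.4 Proofs of the Lemmas

**Proof of Lemma 3.** For $g$ supported in $I$ with $|g|\le1$, put

$$\Psi(z)=\int e^{zx+\tilde h(x)z^2/(2m)}g(x)\,dx.$$

Then $\Psi(i\xi)$ is the Fourier transform of the mixture in the statement. We have

$$|\Psi(z)|\le Ce^{C|z|+C|z|^2/m},\qquad|\Psi(i\xi)|\le Ce^{-c\xi^2/m}.$$

Let $\rho$ be a sufficiently large constant multiple of $\sqrt{mA}$. Then $\int_{|\xi|>\rho}|\Psi(i\xi)|^2d\xi\le C\sqrt m\,e^{-2A}$.

Suppose that $\Psi$ vanishes to order $N$ at zero. Schwarz's lemma on the disc of radius $e\rho$ gives

$$|\Psi(z)|\le C\exp\{-N+C(A+\sqrt{mA})\},\qquad|z|\le\rho.$$

Choose an integer $N\asymp A+\sqrt{mA}$ for which the right side is at most $Ce^{-2A}$. Plancherel's identity then gives the $L_2$ bound.

To find such a $g$, divide $I$ into $2N$ equal cells. Let $g$ equal $\theta_j$ on the left half of cell $j$ and $-\theta_j$ on its right half. Vanishing to order $N$ imposes $N$ real homogeneous linear constraints on $\theta\in[-1,1]^{2N}$. At an extreme point of the resulting polytope, at least $N$ coordinates equal $\pm1$.

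The antiderivative $G$ of this $g$ vanishes outside $I$ and satisfies $\|G\|_1\ge c/N$. Testing $g$ against an antiderivative of $\operatorname{sign}(G)/(1+|I|)$ gives $\|g\|_{BL}\ge c/N$. □

**Proof of Lemma 4.** Fix $(y,\sigma)\notin\Omega$. Away from $(y,\sigma)$, the function $(x,\tau)\mapsto\phi_{\tau-\sigma}(y-x)$ is smooth and is annihilated by $\partial_\tau-\frac12\partial_x^2$. It is bounded on the closed set $\Omega$. Itô's formula and optional stopping give

$$\int\phi_{v(x)-\sigma}(y-x)\,d\mu(x)=\int\phi_{\tau-\sigma}(y-x)\,d\nu(x,\tau).$$

The right side is the convolution of $\mathcal LV$ with a fundamental solution of $\mathcal L$. Since $V$ has compact support, it equals $V(y,\sigma)$ almost everywhere. This proves the last assertion.

Both sides are continuous outside $\Omega$, and $V$ vanishes near $\sigma=0$. Taking $\sigma=0$ gives $\mathcal K\mu=0$. The moment bound follows from $\mathrm E|\mathsf B_\varsigma|\le\sqrt M$. □

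## C PROOF OF THEOREM 3

Clearly (iii) implies (ii). By Theorem 2(b), (ii) implies (i). To show that (i) implies (iii), we use the following lemma.

**Lemma 5.** *If $h$ has no peak and $\mu$ is a finite signed measure with $\mathcal K\mu=0$, then $\mu=0$.*

Given the lemma, the compactness argument of References [10, 19] applies. Work on the event $\epsilon_n\to0$ from Lemma 2. Let $\nu$ be a vague subsequential limit of $\hat F_X$. For each $y$, the function $x\mapsto\phi_{v(x)}(y-x)$ is continuous and vanishes at infinity. So $\mathcal K\hat f_X\to\mathcal K\nu$ pointwise along the subsequence. Therefore $\mathcal K\nu=\mathcal KF_X$, and Lemma 5 gives $\nu=F_X$. Helly's selection theorem yields (iii). □

**Proof of Lemma 5.** For $\tau\ge0$, let

$$J_\tau=\{x:v(x)\le\tau\},\qquad u_\tau(y)=\int_{v>\tau}\phi_{v(x)-\tau}(y-x)\,d\mu(x).$$

Each $J_\tau$ is a closed interval, possibly empty or unbounded, and $\|u_\tau\|_1\le\|\mu\|$.

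*Step 1: $u_\tau=0$ almost everywhere outside $J_\tau$.* By translation and reflection, it suffices to show that $J_\tau\subset(-\infty,0]$ implies $u_\tau=0$ on $(0,\infty)$. For $\operatorname{Re}z\ge0$, put

$$A(z)=\int_{J_\tau}e^{zx-\{\tau-v(x)\}z^2/2}\,d\mu(x).$$

This function is continuous, holomorphic in the interior, and bounded by $\|\mu\|e^{\tau|z|^2/2}$. For $|\arg z|\le\pi/4$, it is bounded by $\|\mu\|$. Since $\mathcal K\mu=0$,

$$A(i\xi)=-\int e^{i\xi y}u_\tau(y)\,dy,$$

so $A$ is also bounded on the imaginary axis. The two remaining sectors have opening $\pi/4$, and the order of growth is $2<4$. By the Phragmén–Lindelöf principle, $A$ is bounded on the right half-plane.

For $\varphi\in C_c^\infty(0,\infty)$, the function $\Phi(z)=\int e^{-zy}\varphi(y)\,dy$ is $O(|z|^{-2})$ on that half-plane. Parseval's identity and Cauchy's theorem give

$$\int\varphi u_\tau=-\frac1{2\pi}\int A(i\xi)\Phi(i\xi)\,d\xi=0.$$

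*Step 2: approximation of a test function.* Let $\psi$ be bounded and 1-Lipschitz, and let $\varepsilon>0$. Put $\psi_0=\theta_0=\psi$. For $j\ge1$, let $\psi_j=P_\varepsilon\psi_{j-1}$ on $J_{j\varepsilon}$ and $\psi_j=\psi$ elsewhere, and put $\theta_j=\psi_j-P_\varepsilon\psi_{j-1}$. Each $\theta_j$ is bounded and vanishes on $J_{j\varepsilon}$. By Step 1, $\int\theta_ju_{j\varepsilon}=0$.

For $x$ with $j\varepsilon<v(x)\le(j+1)\varepsilon$, define the telescoping sum

$$\tilde\psi(x)=\sum_{i\le j}P_{v(x)-i\varepsilon}\theta_i(x)=P_{v(x)-j\varepsilon}\psi_j(x).$$

By Fubini's theorem, $\int\tilde\psi\,d\mu=\sum_i\int\theta_iu_{i\varepsilon}=0$.

Let $S_0\sim N(0,v(x)-j\varepsilon)$, and let the increments $S_i-S_{i-1}$ be independent $N(0,\varepsilon)$ variables. The recursion says that

$$\tilde\psi(x)=\mathrm E\psi(x+S_\sigma),\qquad\sigma=\min\{i\ge0:x+S_i\notin J_{(j-i)\varepsilon}\}\le j.$$

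The interval $J_{j\varepsilon}$ does not contain $x$, so it lies on one side of $x$, say the left. The walk is then negative before time $\sigma$, and it stops no later than its first positive value.

A normal variable with nonpositive mean and variance at most $\varepsilon$ has conditional mean at most $\sqrt\varepsilon$, given that it is positive. Hence

$$\mathrm ES_\sigma^+=\sum_i\mathrm E[S_i^+;\sigma\ge i]\le\sqrt\varepsilon\sum_i\Pr[\sigma\ge i,\ S_i>0]\le\sqrt\varepsilon.$$

Since $\mathrm ES_\sigma=0$, we obtain $|\tilde\psi(x)-\psi(x)|\le\mathrm E|S_\sigma|\le2\sqrt\varepsilon$. Therefore $|\int\psi\,d\mu|\le2\sqrt\varepsilon\,\|\mu\|$. Letting $\varepsilon\to0$ gives $\mu=0$. □
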